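# Directional Tail Indices from Unnormalized Densities: Level-Set Estimation at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail-adaptive variational inference needs the tail indices of a posterior that is known only through an unnormalized density. Han, Hwang and Chang (2025) estimate these indices from the decay of the density along a ray, and state a consistency theorem under monotonicity along that ray. We show that in every dimension $d\ge2$ their estimator can have the wrong limit, and that no estimator is consistent under their hypothesis. We then give a deterministic estimator that is consistent in every dimension when the low superlevel sets of the density are convex up to a fixed dilation. For tails of exact polynomial order, and under a moment condition, its error after $n$ density evaluations is $O(1/n)$. The constant is polynomial in $d$ when the level sets are convex. The rate $1/n$ is minimax optimal for every $d\ge2$, whereas independent posterior draws cannot beat $1/\log n$ on the same class. An extension covers products of unimodal factors.

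## 1 Introduction

Bayesian inference typically provides a posterior density up to an unknown constant. Variational inference (VI) approximates this posterior by a tractable distribution, often a normalizing flow. A Lipschitz flow cannot create polynomial tails from a Gaussian base, so tail-adaptive flows need the tail indices of the target as input. In VI there are no posterior draws from which to estimate them.

Han, Hwang and Chang (2025) propose to read the index in a direction $u$ from the log–log slope of the density along a ray parallel to $u$. Their Theorem 3.1 asserts consistency whenever the index exists and the density eventually decreases along the ray. The index, however, concerns the probability of a half-space. That probability also depends on how widely the mass spreads around the ray, and the mass may lie away from the ray altogether.

This work makes three contributions. First, we show that the asserted theorem fails for $d\ge2$ and cannot be repaired by changing the estimator alone. Second, we replace monotonicity on a ray by approximate convexity of low level sets and construct a consistent estimator in every dimension. Consistency needs no smoothness, boundedness or moment condition. Third, we determine the optimal accuracy, which for fixed $d\ge2$ is summarized below. The last three rows concern tails of exact polynomial order and targets with a finite moment of some positive order.

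| Information | Hypothesis on the density | Best worst-case error |
|---|---|---|
| $n$ evaluations | eventually decreasing on every ray | no consistent estimator |
| $n$ evaluations | bounded | $\Theta(1/\log n)$ |
| $n$ evaluations | approximately convex low level sets | $\Theta(1/n)$ |
| $n$ independent draws | convex level sets | $\Omega(1/\log n)$ |

### 1.1 Related Works

One line of work builds heavy tails into flows, through Student bases (Jaini et al., 2020; Laszkiewicz et al., 2022; Liang et al., 2022) or a final non-Lipschitz layer (Hickling and Prangle, 2024). The closest work to ours is Han et al. (2025), which introduced the estimation problem studied here. Tail indices can also be derived from the form of a model. Liang et al. (2023) propagate them through a probabilistic program. Karakuş and Eyüpoğlu (2026) compute them for binary regression under separation by balancing density decay against volume. The same balance underlies our estimator, but we measure both quantities from evaluations.

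A parallel line concerns estimation from samples, starting with Hill (1975), with lower bounds by Hall and Welsh (1984) and Novak (2014). Our lower bounds use their device of bending a power law beyond a threshold. We combine it with a decision-tree count.

Level sets are used for integration in nested sampling (Skilling, 2006), and for describing joint extremes by Balkema and Nolde (2010). Chandrasekaran et al. (2009) sample a class of heavy-tailed densities with convex level sets in polynomial time. Our determinant-doubling step is the simplex-growing method of Lenstra (1983), also used for barycentric spanners by Awerbuch and Kleinberg (2008). Its polynomial implementation uses optimization from a membership oracle (Grötschel et al., 1988). To our knowledge, the resulting tail estimator and the optimal rates for density evaluations are new.

## 2 Theoretical Background

### 2.1 Inference from an Unnormalized Density

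Let $f:\mathbb R^d\to[0,\infty)$ be Borel with $0<\int f<\infty$, and let $X$ have density proportional to $f$. An estimator evaluates $f$ exactly at finitely many points, which may be chosen adaptively and at random. Its cost is the number of evaluations. We write $x=(x_1,x')$ with $x'\in\mathbb R^{d-1}$.

**Definition 2.1 (Directional tail index).** For a unit vector $u$, set
$$
\alpha(u)=\lim_{t\to\infty}\frac{-\log\Pr(\langle u,X\rangle>t)}{\log t}
$$
when the limit exists. The *two-sided index* is defined in the same way from $|\langle u,X\rangle|$.

Han et al. require the tail of the projection to be regularly varying. That condition implies the existence of this limit, with the same value. Translating $X$ does not change the index.

### 2.2 Heavy Tails along Rays

Fix $j\ge1$, and let $s_1>\dots>s_{j+1}$ be the largest absolute values among $n$ independent Student draws. The ray estimator of Han et al. is
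$$
\hat\xi=-\frac1j\sum_{i=1}^j\frac{\log f(\mu+\sigma s_iu)-\log f(\mu+\sigma s_{j+1}u)}{\log s_i-\log s_{j+1}}-1 .
$$

**Proposition 2.1.** Let $d\ge2$ and $c>d/2$. The functions
$$
f_1(x)=(1+|x|^2)^{-c},\qquad f_2(x)=(1+x_1^2)^{-c}e^{-|x'|^2}
$$
agree on the first coordinate axis and decrease along its positive half. Their tails in direction $e_1$ are regularly varying, with indices $2c-d$ and $2c-1$ respectively. For both, with $\mu=0$, $\sigma=1$ and $u=e_1$, we have $\hat\xi\to2c-1$ almost surely.

Thus, for a multivariate Student target with $\nu$ degrees of freedom, $\hat\xi$ converges to $\nu+d-1$ instead of $\nu$. The argument of Han et al. identifies the integral of the density along a ray with the tail of the projection, which is justified only for $d=1$. Evaluating the density away from the ray does not rescue their hypothesis.

**Theorem 2.1 (Ray monotonicity is insufficient).** Let $d\ge2$. Consider the positive, smooth, integrable functions $f$ with the following properties:

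- every derivative of $f$ is bounded;
- $f$ is eventually decreasing along every ray from every point;
- $\Pr(X_1>t)\sim ct^{-\alpha}$ for some $c>0$ and $\alpha\in\{1,2\}$.

No sequence of estimators converges in probability to $\alpha$ for all such $f$.

Some further hypothesis is therefore necessary. In one dimension, eventual monotonicity of a positive continuous density makes its low superlevel sets intervals. This is the property that we extend to higher dimensions.

## 3 Proposed Method

### 3.1 Level-Set Learning

Place the origin at a point where $f>0$, for example the center of a fitted mixture component. Put
$$
g(x)=f(x)\mathbf 1\{\langle u,x\rangle\ge0\}
$$
to estimate $\alpha(u)$, or put $g=f$ to estimate two-sided indices. In both cases the required index is the decay exponent of
$$
G(t)=\int_{|\langle u,x\rangle|>t}g(x)\,dx .
$$

We start from an invertible matrix $B_*$ whose columns satisfy $g>0$. If $f$ is positive, any basis in the half-space will do. Rescale $g$ so that its minimum over the origin and these columns is $1$. These $d+1$ initial evaluations are not counted below. For integers $k\ge0$ define
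$$
K_k=\{g\ge2^{-k}\},\qquad V_k=\operatorname{vol}(\operatorname{conv}K_k),\qquad \rho_k=\sup_{x\in K_k}|\langle u,x\rangle| .
$$

**Definition 3.1.** For $\Lambda\ge1$, a set $K\ni0$ is *$\Lambda$-convex* if $\Lambda^{-1}\operatorname{conv}K\subseteq K$.

The case $\Lambda=1$ is ordinary convexity. For $\Lambda>1$ the set may be disconnected. The property survives invertible linear maps and intersection with a half-space through the origin.

**Lemma 3.1 (Search).** Given $d$ and $\Lambda$, there is a deterministic routine that makes at most $Q$ membership tests on any set $L\supseteq\{0,e_1,\dots,e_d\}$. It either returns a point $y\in L$ with $\|y\|_\infty\ge2$ or reports failure. If $L$ is $\Lambda$-convex and the routine reports failure, then $L\subseteq[-6\Lambda,6\Lambda]^d$.

One may take $Q=(16d\Lambda+1)^d$. For $\Lambda=1$, one may take $Q$ polynomial in $d$.

**Algorithm.** Begin with $B=B_*$ and $k=0$, and repeat the following round.

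1. Apply the search routine to $B^{-1}K_k$. Each membership test is one evaluation of $g$.
2. If it returns $y$, choose $i$ with $|y_i|\ge2$ and replace column $i$ of $B$ by $By$.
3. If it reports failure, record $B_k=B$ and increase $k$ by one.

Every replacement at least doubles $|\det B|$. Integrability bounds the volume of $K_k$ by a constant times $2^k$. These two facts keep the total number of rounds linear in the number of levels.

### 3.2 Tail Estimation

The determinant of $B_k$ measures the volume of $K_k$, and $r_k=\|B_k^{\top}u\|_\infty$ measures its extent in direction $u$. After completing level $N$, set
$$
\widehat G_N(t)=\sum_{k=0}^N2^{-k}|\det B_k|\,\mathbf 1\{r_k>t\},\qquad
t_N=\sqrt{r_N},\qquad
\hat\alpha_N=-\frac{\log\widehat G_N(t_N)}{\log t_N}. \tag{1}
$$
If $r_N\le1$, put $\hat\alpha_N=0$. Given a budget of $n$ evaluations, let $\hat\alpha^{(n)}$ be the estimate at the last completed level, or $0$ if there is none.

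**Assumption 3.1 (Directional tail and level sets).**

(i) $-\log G(t)/\log t\to\alpha\in(0,\infty)$.

(ii) For some $k_0$, the sets $K_k$ with $k\ge k_0$ are $\Lambda$-convex.

The estimator does not use $k_0$, and it needs only an upper bound on $\Lambda$. No shape is imposed on the higher level sets, so the bulk may be multimodal.

**Theorem 3.1 (Consistency in every dimension).** Under Assumption 3.1,
$$
\hat\alpha^{(n)}\longrightarrow\alpha .
$$
If (ii) holds and $G$ is positive but decays faster than every power, then $\hat\alpha^{(n)}\to\infty$.

When $g=f$, the matrices $B_k$ do not depend on $u$. A single run therefore estimates the two-sided index in every direction where it exists in $(0,\infty)$. Remark A.1 removes the need to know $\Lambda$ for consistency.

For the rate, fix $A\ge1$ and $\delta>0$. Let $\mathcal P(A,\delta,\Lambda)$ consist of the functions $g$ that satisfy Assumption 3.1,
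$$
A^{-1}t^{-\alpha}\le G(t)\le At^{-\alpha}\quad(t\ge1),\qquad
\int\max(1,\|x\|_\infty)^\delta g(x)\,dx\le A, \tag{2}
$$
and $\max\{|\det B_*|^{-1},2^{k_0},\rho_{k_0}\}\le A$. The last requirement only fixes constants: any given target meets it for large $A$. No second-order tail condition is imposed.

**Theorem 3.2 (Rate of convergence).** Let $g\in\mathcal P(A,\delta,\Lambda)$, and put
$$
\theta=\frac{\delta}{d+\delta},\qquad \Gamma=\log(2A)+(d+\alpha)\log(12d\Lambda).
$$
For every $n\ge48\max(1,\alpha)\Gamma Q/\theta$,
$$
|\hat\alpha^{(n)}-\alpha|\le\frac{16\,\alpha\,\Gamma Q}{\theta\,n}.
$$

The estimator uses neither $A$ nor $\delta$. For convex level sets, accuracy $\varepsilon\in(0,1)$ costs $\operatorname{poly}(d,\alpha,1/\delta,\log A)/\varepsilon$ evaluations.

**Theorem 3.3 (Optimality).** Fix $a>\delta>0$. There is $A_0=A_0(a,\delta)$ such that the following statements hold for $A\ge A_0$, $n\ge d\ge2$, $u=e_1$ and $B_*=I$. All targets in the statements have $\alpha\in[a,a+1]$.

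(a) For every estimator using $n$ evaluations, there is $g\in\mathcal P(A,\delta,1)$ on which the error is at least $(d-1)/(3n)$ with probability at least $1/4$.

(b) If the class is replaced by all $g\le1$ satisfying (2), the same holds with error $1/(2\log(4n))$.

(c) For estimators that instead use $n$ independent draws from the target, the same holds on $\mathcal P(A,\delta,1)$ with error $c_a/\log n$, where $c_a>0$ depends only on $a$.

Theorems 3.2 and 3.3(a) show that the minimax rate is exactly $1/n$ for fixed $d\ge2$ and $\Lambda\ge1$. The slow rate in (b) is attained by a routine Monte Carlo estimator, which needs no shape condition.

**Proposition 3.1.** There is an estimator that is strongly consistent for every bounded $g$ having a finite moment of some positive order and satisfying Assumption 3.1(i). On the class in Theorem 3.3(b), a version of it has error $O(1/\log n)$ with probability tending to one, uniformly over the class.

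### 3.3 Component-Wise Estimation and Tail Transform Flows

A product of unimodal factors need not have approximately convex level sets. If the factors can be evaluated separately, we can instead follow the intersections of their level sets.

Suppose $g=\prod_{j=1}^mg_j$, where each $g_j\ge0$ is bounded and has convex superlevel sets. Absorb the half-space indicator into $g_1$, and rescale each factor as in Section 3.1. For $\mathbf k\in\{0,\dots,N\}^m$ let
$$
K_{\mathbf k}=\bigcap_j\{g_j\ge2^{-k_j}\},\qquad |\mathbf k|=\sum_jk_j .
$$
For each $(k_2,\dots,k_m)$, run the algorithm with $\Lambda=1$ over $k_1=0,\dots,N$. Define $\widehat G_N$ by summing over $\mathbf k$ in (1), with weights $2^{-|\mathbf k|}$. Define $\hat\alpha_N$ as in (1), now with $t_N=e^{N/\log N}$ and $-\log0=\infty$.

**Theorem 3.4 (Products).** Suppose in addition that $g$ has a finite moment of some positive order and that $-\log G(t)/\log t\to\alpha\in(0,\infty]$. Then $\hat\alpha_N\to\alpha$. For a fixed target, the procedure evaluates each factor $n=O(QN^m)$ times, with $Q$ polynomial in $d$. If $G(t)\asymp t^{-\alpha}$, its error is $O(n^{-1/m}\log n)$.

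The index of a finite mixture is the smallest index of its components. The theorem therefore also covers mixtures whose components are such products and can be evaluated separately.

The estimates calibrate the tail transform of Hickling and Prangle (2024),
$$
T(z)=\frac{\operatorname{sign}(z)}{\lambda_{\operatorname{sign}(z)}}\Big[\operatorname{erfc}\big(|z|/\sqrt2\big)^{-\lambda_{\operatorname{sign}(z)}}-1\Big].
$$

**Corollary 3.1.** Suppose that Assumption 3.1 holds in the directions $\pm e_1,\dots,\pm e_d$. Apply $T$ to each coordinate $l$ of a vector with standard normal marginals, using $\lambda_\pm=1/\hat\alpha^{(n)}(\pm e_l)$, which is positive for large $n$. The $2d$ coordinate tail indices of the output converge to those of the target. Under the conditions of Theorem 3.2, they do so at rate $O(1/n)$.

## 4 Examples

### 4.1 Normal–Inverse-Gamma Posterior

In conjugate linear regression with $\beta\in\mathbb R^p$ and variance $s>0$,
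$$
f(\beta,s)=s^{-c}\exp\{-(b+q(\beta)/2)/s\},\qquad c=a+1+p/2,
$$
where $a,b>0$ and $q$ is a positive definite quadratic form in $\beta-\beta_0$. The inequality $f\ge h$ is equivalent to
$$
b+q(\beta)/2+cs\log s+s\log h\le0 .
$$
The left side is convex, so every superlevel set is convex.

The variance has tail index $a$, and each coefficient has tail index $2a$. Theorem 3.2 recovers these values at rate $1/n$, with cost polynomial in $p$. The ray estimator converges to $a+p/2$ for the variance and diverges for the coefficients.

### 4.2 Multimodal and Anisotropic Targets

Suppose that
$$
f(x)\asymp\Big(1+\sum_{i=1}^d|\ell_i(x)|^{c_i}\Big)^{-1},\qquad c_i>0,\quad \sum_i1/c_i<1,
$$
where $\ell_1,\dots,\ell_d$ is an unknown basis of linear forms. This includes every finite mixture of elliptical Student densities, with arbitrary centers, scales and degrees of freedom.

Each low level set lies between two homothetic parallelotopes whose ratio is bounded, so Assumption 3.1(ii) holds. Write $\langle u,\cdot\rangle=\sum_i\gamma_i\ell_i$ and $c_*=\min\{c_i:\gamma_i\ne0\}$. Then $V_k\asymp2^{k\sum_i1/c_i}$ and $\rho_k\asymp2^{k/c_*}$. Lemma A.2 gives $G(t)\asymp t^{-\alpha}$ with
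$$
\alpha=c_*\Big(1-\sum_i1/c_i\Big).
$$
Theorem 3.2 applies without knowledge of the $\ell_i$ or of the mixture components.

### 4.3 Product Targets

The Normal × Inverse-Gamma, Normal × Student and Student × Student densities used by Han et al. fall under Theorem 3.4 with $m=2$. Logistic or probit regression with independent Student priors falls under it with $m=d+1$, because the whole likelihood is one bounded log-concave factor. In that model the indices exist by Karakuş and Eyüpoğlu (2026, Theorem 3.1).

## 5 Conclusion

The directional tail index is not determined by decay along a ray when $d\ge2$. Under approximate convexity it is determined by the volumes and extents of low level sets, and following those sets gives a consistent estimator with the optimal error $\Theta(1/n)$.

The optimal dependence on dimension remains open. Our upper bound is polynomial for $\Lambda=1$ and at least exponential for $\Lambda>1$, while the lower bound is linear. We also do not know whether the rate for products is optimal. The guarantees assume exact evaluations far into the tails, and we have not studied numerical performance.

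# Supplementary Material

## A Theoretical Details

### A.1 Proof of Proposition 2.1

Integrating out $x'$ gives marginal densities proportional to $(1+x_1^2)^{-c+(d-1)/2}$ and $(1+x_1^2)^{-c}$. This yields the two indices.

On the axis, the derivative of $\log f_i(se_1)$ with respect to $\log s$ is $-2cs^2/(1+s^2)$, which tends to $-2c$. Since $s_{j+1}\to\infty$ almost surely, the mean value theorem shows that every difference quotient in $\hat\xi$ tends to $-2c$. ∎

### A.2 Proof of Theorem 2.1

Choose a smooth $\varphi\ge0$, compactly supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\varphi(s-j)=1$. Let $\psi$ be a smooth probability density supported in the unit ball of $\mathbb R^{d-1}$. For numbers $y_j\ge j^2$, to be chosen below, put
$$
h_j(x)=\varphi(x_1-j)\,x_1^{-2}\,\psi(x_2-y_j,x_3,\dots,x_d)\qquad(j\ge2),
$$
$$
f^{(j)}=(1+|x|^2)^{-(d+2)/2}+\sum_{2\le i\le j}h_i\qquad(1\le j\le\infty).
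$$

*These functions belong to the class.* They are positive and smooth, and each derivative is bounded, because at most two of the $h_i$ overlap at any point. For finite $j$ the index in direction $e_1$ is $2$. For $j=\infty$, the added marginal equals $x_1^{-2}$ on $x_1\ge2$, so the index is $1$.

On the support of $h_j$ we have $x_1\ge j-1$ and $x_2/x_1\ge j-1$. Along any ray, either $x_1$ is bounded above, or $x_2/x_1$ is bounded on the part where $x_1\ge1$. Hence a ray meets only finitely many of these compact supports. Far along the ray, $f^{(j)}$ equals its first term and is decreasing.

*No estimator sequence is consistent.* Suppose that $(\mathcal A_n)$ is consistent. Having fixed $f^{(j)}$ for a finite $j$, choose $n_j>n_{j-1}$ such that $\mathcal A_{n_j}$ outputs more than $3/2$ on $f^{(j)}$ with probability at least $3/4$. Choose $R_j$ such that all its queries lie in the ball of radius $R_j$ with probability at least $7/8$. Then choose $y_{j+1}\ge(j+1)^2$ with $y_{j+1}>1+\max_{i\le j}R_i$.

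The functions $f^{(\infty)}$ and $f^{(j)}$ agree on that ball. Therefore, for every $j$, the estimator $\mathcal A_{n_j}$ outputs more than $3/2$ on $f^{(\infty)}$ with probability at least $5/8$. This contradicts consistency for index $1$. ∎

### A.3 Proof of Lemma 3.1

Note that $[0,1/d]^d\subseteq\operatorname{conv}\{0,e_1,\dots,e_d\}$.

*General $\Lambda$.* Test all points of the grid $(2d\Lambda)^{-1}\mathbb Z^d$ with $2\le\|y\|_\infty\le4$. There are at most $(16d\Lambda+1)^d$ of them.

Suppose that $L$ is $\Lambda$-convex and is not contained in $[-6\Lambda,6\Lambda]^d$. Then $\operatorname{conv}L$ contains a point $z$ with $\|z\|_\infty=6\Lambda$, and hence contains $\frac12(z+[0,1/d]^d)$. It follows that
$$
L\supseteq\frac z{2\Lambda}+\Big[0,\frac1{2d\Lambda}\Big]^d .
$$
This cube contains a grid point, and all its points have sup norm in $[5/2,7/2]$. So the search succeeds.

*The case $\Lambda=1$, $d\ge2$.* We use the following result (Grötschel et al., 1988, Section 4.3), which goes back to Yudin and Nemirovskii.

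> Let $C\subset\mathbb R^d$ be compact and convex. Suppose that it contains the ball of radius $r$ and lies in the ball of radius $R$ about a known point $y_0$. Suppose that a membership oracle is available which is correct off the boundary of $C$. Given $c\in\mathbb Q^d$ and $\eta>0$, a deterministic algorithm finds a point $y$ within distance $\eta$ of $C$ such that $\langle c,y\rangle\ge\langle c,x\rangle-\eta$ for every $x$ whose $\eta$-ball lies in $C$. For rational data and $\eta<r$, its running time and number of oracle calls are polynomial in $d$ and the encoding length of $y_0,r,R,c,\eta$.

Apply it to the closure $C$ of $L\cap[-6,6]^d$, with
$$
r=\frac1{2d},\qquad y_0=(r,\dots,r),\qquad R=7d,\qquad\eta=\frac r{100},
$$
once for each $c=\pm e_i$. Abort any run that exceeds the polynomial time bound, which can happen only if $L$ is not convex. For each output $y$, form $\tilde y=(50y+y_0)/51$. Return $\tilde y$ if it lies in $L$ and $\|\tilde y\|_\infty\ge2$. Report failure if no candidate passes.

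Suppose that $L$ is convex and is not contained in $[-6,6]^d$. Then $\langle c,z\rangle=6$ for some $z\in C$ and some $c=\pm e_i$. The ball of radius $r/2$ about $(z+y_0)/2$ lies in $C$. The corresponding output therefore satisfies $\langle c,y\rangle\ge11/4-\eta$, which gives $\langle c,\tilde y\rangle>2$.

Write $y=w+v$ with $w\in C$ and $|v|\le\eta$. Then
$$
\tilde y=\tfrac{50}{51}w+\tfrac1{51}(y_0+50v).
$$
The point $y_0+50v$ is interior to $C$, so $\tilde y$ is interior to $C$ and belongs to $L$. So the search succeeds. ∎

### A.4 Level Sets and Tail Probabilities

Throughout this section Assumption 3.1(ii) holds, and $Z=\int g$.

**Lemma A.1 (Tracking).** The sets $K_k$ are bounded. For $N\ge k_0$, level $N$ is completed within $2N+J$ rounds, where
$$
J=1+\log_2\big(d!\,\Lambda^dZ/|\det B_*|\big).
$$
For all $k$ we have $r_k\le\rho_k$ and $|\det B_k|\le d!\,V_k$. For $k\ge k_0$ we also have
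$$
\rho_k\le6d\Lambda\,r_k,\qquad V_k\le(12\Lambda)^d|\det B_k| . \tag{3}
$$

*Proof.* For $k\ge k_0$,
$$
V_k\le\Lambda^d\operatorname{vol}K_k\le\Lambda^d2^kZ .
$$
A convex set with nonempty interior and finite volume is bounded. Since the $K_k$ increase with $k$, they are all bounded.

Until level $k$ is completed, the origin and all columns of $B$ lie in $K_k$. The simplex they span has volume $|\det B|/d!$. This gives the two inequalities claimed for all $k$.

A replacement multiplies $|\det B|$ by $|y_i|\ge2$. Up to the end of level $N$, the determinant is at most $d!\,\Lambda^d2^NZ$ in absolute value. Hence there are at most $N+J-1$ replacements, and there are $N+1$ other rounds.

For $k\ge k_0$, Lemma 3.1 gives $K_k\subseteq B_k[-6\Lambda,6\Lambda]^d$, which implies (3). ∎

**Lemma A.2 (Level-set formula).** Let
$$
S(t)=\sum_{k\ge k_0}2^{-k}V_k\mathbf 1\{\rho_k>t\}.
$$
Then
$$
G(t)\le S(t)\quad(t\ge\rho_{k_0}),\qquad\qquad S(t)\le2(4\Lambda)^d\,G\Big(\frac t{2\Lambda}\Big)\quad(t>0).
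$$

*Proof.* If $g(x)>0$, let $k(x)$ be the least $k$ with $x\in K_k$. Then
$$
\sum_{k\ge0}2^{-k}\mathbf 1_{K_k}(x)=2^{1-k(x)}\le2g(x). \tag{4}
$$
The sum vanishes where $g=0$, and it is at least $g(x)$ whenever $x\notin K_0$.

If $|\langle u,x\rangle|>t\ge\rho_{k_0}$, every $K_k$ containing $x$ has $k>k_0$ and $\rho_k>t$. Integrating over such $x$ proves the first inequality.

For the second, fix $k\ge k_0$ and let $C$ be the closure of $\operatorname{conv}K_k$. Choose $z\in C$ with $|\langle u,z\rangle|=\rho_k$. The set $(3z+C)/4$ lies in $C$, and $|\langle u,x\rangle|\ge\rho_k/2$ on it. Its image under $x\mapsto x/\Lambda$ lies in $K_k$, up to a null set. Therefore
$$
\rho_k>t\quad\Longrightarrow\quad
\operatorname{vol}\Big(K_k\cap\Big\{|\langle u,x\rangle|>\frac t{2\Lambda}\Big\}\Big)\ge(4\Lambda)^{-d}V_k . \tag{5}
$$
Multiply by $2^{-k}$, sum over $k$, and use (4). ∎

**Lemma A.3 (Error bound).** Suppose that $N\ge k_0$, $t=t_N>1$ and $t\ge\rho_{k_0}$. Then
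$$
(12\Lambda)^{-d}\Big[G(6d\Lambda t)-2(4\Lambda)^dG\Big(\frac{t^2}{4\Lambda}\Big)\Big]
\le\widehat G_N(t)\le2\,d!\,(4\Lambda)^dG\Big(\frac t{2\Lambda}\Big). \tag{6}
$$

*Proof.* If $r_k>t$, then $\rho_k>t$ and so $k>k_0$. Thus $\widehat G_N(t)\le d!\,S(t)$ by Lemma A.1, and Lemma A.2 gives the upper bound.

For the lower bound, start from $G(6d\Lambda t)\le S(6d\Lambda t)$ and split the sum at $N$. By (3), the terms with $k\le N$ contribute at most $(12\Lambda)^d\widehat G_N(t)$.

Every unexplored level $k>N$ has $\rho_k\ge r_N=t^2$. These levels therefore contribute at most $S(t^2/2)$, which is at most $2(4\Lambda)^dG(t^2/(4\Lambda))$ by Lemma A.2. ∎

The last step is what makes a moment condition unnecessary for consistency. The mass of all unexplored levels is controlled by the tail at a threshold of order $t^2$.

### A.5 Proof of Theorem 3.1

By Lemma A.1, the last completed level $N$ tends to infinity with $n$. Since $G(t)>0$ for all $t$, we have $\rho_N\to\infty$. Then (3) gives $t_N\to\infty$, so (6) applies for all large $N$.

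Under Assumption 3.1(i),
$$
G(6d\Lambda t)=t^{-\alpha+o(1)},\qquad G\Big(\frac t{2\Lambda}\Big)=t^{-\alpha+o(1)},\qquad G\Big(\frac{t^2}{4\Lambda}\Big)=t^{-2\alpha+o(1)} .
$$
As $\alpha>0$, both sides of (6) equal $t_N^{-\alpha+o(1)}$. Hence $\hat\alpha_N\to\alpha$.

If $G$ decays faster than every power, the upper bound in (6) gives $\hat\alpha_N\to\infty$. ∎

**Remark A.1.** If $\Lambda$ is unknown, use the grid search with mesh $1/(2d(k+1))$ at level $k$. Once $k+1\ge\Lambda$, this grid meets the cube in the proof of Lemma 3.1. All three lemmas then hold after increasing $k_0$, and so does Theorem 3.1.

### A.6 Proof of Theorem 3.2

Let $N\ge N_*:=12\max(1,\alpha)\Gamma/\theta$. In particular, $N\ge\log_2A\ge k_0$.

*Step 1: the threshold grows exponentially.* For $h\in(0,1]$, split the integral at $\|x\|_\infty=R=h^{-1/(d+\delta)}$. The moment bound in (2) gives
$$
\int_{g<h}g\le h(2R)^d+AR^{-\delta}=(2^d+A)h^\theta . \tag{7}
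$$
Points with $|\langle u,x\rangle|>\rho_N$ satisfy $g(x)<2^{-N}$. Thus, with $s=\max(1,\rho_N)$,
$$
A^{-1}s^{-\alpha}\le G(\rho_N)\le(2^d+A)2^{-\theta N}.
$$
Taking logarithms gives
$$
\alpha\log s\ge\theta N\log2-\log(2^{d+1}A^2)>0,
$$
so $s=\rho_N$. Now use (3), the inequality $\log(2^{d+1}A^2)+\alpha\log(6d\Lambda)\le2\Gamma$, and $\theta N\ge12\Gamma$:
$$
2\alpha\log t_N=\alpha\log r_N\ge\theta N\log2-2\Gamma\ge\theta N/2 .
$$
Consequently
$$
\log t_N\ge\frac{\theta N}{4\alpha}\ge\frac{3\Gamma}{\min(1,\alpha)} . \tag{8}
$$

*Step 2: the error at level $N$.* Write $t=t_N$. By (8), we have $t\ge\max(A,2\Lambda)$, so (6) applies and every argument of $G$ in it is at least $1$. Also,
$$
t^\alpha\ge e^{2\Gamma}\ge4A^2(4\Lambda)^d(24d\Lambda^2)^\alpha .
$$
Together with (2), this shows that the subtracted term in (6) is at most $\frac12A^{-1}(6d\Lambda t)^{-\alpha}$. Inserting (2) on both sides of (6) now gives
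$$
e^{-\Gamma}t^{-\alpha}\le\widehat G_N(t)\le e^{\Gamma}t^{-\alpha}.
$$
Therefore
$$
|\hat\alpha_N-\alpha|\le\frac{\Gamma}{\log t_N}\le\frac{4\alpha\Gamma}{\theta N}. \tag{9}
$$

*Step 3: the number of evaluations.* Since $Z\le A$ and $|\det B_*|\ge1/A$,
$$
J\le\log_2\big(2(d\Lambda)^dA^2\big)\le3\Gamma\le N .
$$
Hence every level $N\ge N_*$ is completed within $3QN$ evaluations.

If $n\ge4QN_*$, then $\lfloor n/(3Q)\rfloor\ge n/(4Q)\ge N_*$. The last completed level is thus at least $n/(4Q)$. Substituting this into (9) proves the theorem. ∎

### A.7 Proofs of Theorem 3.3 and Proposition 3.1

*The hard targets.* For $T\ge e$, put $\varepsilon=1/\log T$ and
$$
\phi_0(s)=\max(1,s)^{-1-a},\qquad \phi_1(s)=\phi_0(s)\max(1,s/T)^{-\varepsilon}.
$$
For $w\in[0,1]^{d-1}$ and $j\in\{0,1\}$, define
$$
U_w=\{x:x_1\ge0,\ x'+x_1w\in[0,1]^{d-1}\},\qquad g_{j,w}(x)=\phi_j(x_1)\mathbf 1_{U_w}(x).
$$
Every superlevel set of $g_{j,w}$ at a level in $(0,1]$ is a parallelotope. The function equals $1$ at $0,e_1,\dots,e_d$, and we may take $k_0=0$ with $\rho_0=1$. Its tail is $G(t)=\int_t^\infty\phi_j$.

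For $s\ge1$,
$$
\phi_1(s)=s^{-1-a-\varepsilon}\min(s,T)^\varepsilon,\qquad 1\le\min(s,T)^\varepsilon\le e .
$$
So the index is $\alpha=a+j\varepsilon$, and
$$
\frac{t^{-\alpha}}{a+1}\le G(t)\le\frac{e\,t^{-\alpha}}a\qquad(t\ge1).
$$
On $U_w$ we have $\|x\|_\infty\le1+x_1$, so the moment in (2) is at most $\int_0^\infty(1+s)^\delta\phi_0(s)\,ds<\infty$. Thus all these targets belong to $\mathcal P(A,\delta,1)$ once $A\ge A_0(a,\delta)$.

For integer $T$, restrict $w$ to
$$
W=\{0,1/T,\dots,(T-1)/T\}^{d-1}.
$$
A point with $x_1>T$ belongs to at most one $U_w$ with $w\in W$. Also, $g_{0,w}$ and $g_{1,w}$ differ only on $U_w\cap\{x_1>T\}$.

*Part (a).* Take $T=2^M$ with $M=\lceil(n+1)/(d-1)\rceil\ge2$. Then $|W|\ge2^{n+1}$.

Fix the internal randomness of the estimator. On the inputs $g_{0,w}$, a query at a given point has at most two possible answers. Over all $w$, the estimator therefore queries fewer than $2^n$ different points.

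Call $w$ *exposed* if one of these points lies in $U_w\cap\{x_1>T\}$. At most half of $W$ is exposed. If $w$ is not exposed, the runs on $g_{0,w}$ and $g_{1,w}$ coincide, so one of the two has error at least $\varepsilon/2$. This error therefore occurs for at least a quarter of the pairs $(j,w)$.

Averaging over the internal randomness gives one pair for which it occurs with probability at least $1/4$. Finally, $n\ge d$ implies $M\le2n/(d-1)$, and so
$$
\frac\varepsilon2\ge\frac{d-1}{4n\log2}\ge\frac{d-1}{3n}.
$$

*Part (b).* Take $T=4n$, and replace $U_w$ by
$$
(U_0\cap\{x_1\le T\})\cup(U_w\cap\{x_1>T\}).
$$
The targets remain bounded by $1$ and still satisfy (2). Their values on $\{x_1\le T\}$ depend on neither $j$ nor $w$.

Fix the internal randomness, and follow the run in which every query with $x_1>T$ is answered by $0$. It exposes at most $n$ of the $|W|\ge4n$ values of $w$. For every other $w$, it is the actual run on both $g_{0,w}$ and $g_{1,w}$. Conclude as in (a), with $\varepsilon/2=1/(2\log(4n))$.

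*Part (c).* Take $w=0$ and $T=\max\{e,(2n/a)^{1/a}\}$. The two normalized laws have the same conditional law given $X_1\le T$. Each assigns probability at most $T^{-a}/a\le1/(2n)$ to $\{X_1>T\}$.

Their $n$-fold products are therefore within total variation distance $1/2$. Under at least one of them, any estimator has error at least $\varepsilon/2\ge c_a/\log n$ with probability at least $1/4$. ∎

*Proof of Proposition 3.1.* Draw $Y_1,\dots,Y_n$ independently and uniformly from $[-R,R]^d$, where $R=n^{1/(6d)}$. Set
$$
\widetilde G_n(t)=\frac{(2R)^d}n\sum_{i=1}^ng(Y_i)\mathbf 1\{|\langle u,Y_i\rangle|>t\}.
$$
If the moment of order $\delta$ is finite, the bias is $O(R^{-\delta})$. For each fixed $t$, Hoeffding's inequality bounds the deviation from the mean by $2^d\|g\|_\infty n^{-1/6}$, except with probability at most $2e^{-2n^{1/3}}$. Outside this event,
$$
|\widetilde G_n(t)-G(t)|\le Cn^{-\gamma},\qquad \gamma=\min(1,\delta/d)/6 .
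$$

Estimate $\alpha$ by $-\log\widetilde G_n(\tau_n)/\log\tau_n$. With $\tau_n=e^{\sqrt{\log n}}$, we have $G(\tau_n)=n^{-o(1)}$, and the Borel–Cantelli lemma gives strong consistency.

On the class in Theorem 3.3(b), take $\tau_n=n^{\gamma/(2a+2)}$. Then $G(\tau_n)\ge A^{-1}n^{-\gamma/2}$, so $\widetilde G_n(\tau_n)/G(\tau_n)\to1$ in probability, uniformly over the class. By (2), the error is $O(1/\log n)$. ∎

### A.8 Proofs of Theorem 3.4 and Corollary 3.1

Each $K_{\mathbf k}$ is convex and contains the origin and the columns of $B_*$. Since $g\ge2^{-|\mathbf k|}$ on it, its volume is at most $2^{mN}Z$. The proof of Lemma A.1 shows that each of the $(N+1)^{m-1}$ runs takes at most $(m+1)N+J$ rounds. This proves the evaluation count. The inequalities of Lemma A.1 and the implication (5) hold for every $K_{\mathbf k}$, with $\Lambda=1$.

Applying (4) to each factor gives
$$
\sum_{\mathbf k}2^{-|\mathbf k|}\mathbf 1_{K_{\mathbf k}}\le2^mg .
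$$
Together with (5), this yields
$$
\widehat G_N(t)\le2^m\,d!\,4^d\,G(t/2). \tag{10}
$$
This already proves the theorem when $\alpha=\infty$.

For the reverse bound, put $M=\prod_j\sup g_j$, and note that each $\sup g_j\ge1$. If some $g_j(x)<2^{-N}$, then $g(x)<M2^{-N}$. By the argument for (7), the total mass of such points is $O(2^{-\theta N})$, where $\theta=\delta/(d+\delta)$ and $\delta$ is the order of a finite moment.

For every other $x$, let $k_j\in\{0,\dots,N\}$ be the least integer with $g_j(x)\ge2^{-k_j}$. Then $x\in K_{\mathbf k}$ and $g(x)\le2^mM\,2^{-|\mathbf k|}$. If also $|\langle u,x\rangle|>6dt$, then $r_{\mathbf k}>t$ by (3). Integrating, and using the volume bound in (3), gives
$$
G(6dt)\le2^mM\,12^d\,\widehat G_N(t)+O(2^{-\theta N}). \tag{11}
$$

For finite $\alpha$ and $t_N=e^{N/\log N}$, we have $G(6dt_N)=e^{-o(N)}$, so the remainder in (11) is negligible. By (10) and (11), there are constants $c,C>0$ such that, for large $N$,
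$$
c\,G(6dt_N)\le\widehat G_N(t_N)\le C\,G(t_N/2).
$$
This proves consistency. If $G(t)\asymp t^{-\alpha}$, the error is $O(1/\log t_N)=O(\log N/N)$. Since $n=O(N^m)$ for a fixed target, this is $O(n^{-1/m}\log n)$. ∎

For Corollary 3.1, let $Y$ be standard normal. Then $\operatorname{erfc}(|Y|/\sqrt2)$ is uniform on $(0,1)$ and independent of the sign of $Y$. Hence
$$
\Pr(\pm T(Y)>t)=\tfrac12(1+\lambda_\pm t)^{-1/\lambda_\pm}\qquad(t>0).
$$
The output indices are therefore $1/\lambda_\pm=\hat\alpha^{(n)}(\pm e_l)$, and Theorems 3.1 and 3.2 apply. ∎
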